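# The Bias Needed for Data Fusion in the Density Ratio Model with Variable Tilts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a correctly specified density ratio model, fusing a reference sample with neighboring samples lowers the asymptotic variance of an estimated threshold probability. We determine what this gain costs. We assume a moment condition and a smoothness condition, both of which hold for gamma and lognormal data with tilts drawn from $(x,\log x,\log^2x)$.

When the tilt coefficients are unrestricted, the empirical estimator from the reference sample alone is minimum variance unbiased and admissible at every sample size. Nevertheless, for a fixed number of samples in fixed proportions, we construct an estimator that achieves the whole asymptotic gain. Its mean squared error exceeds that of the empirical estimator by less than any power of $1/n$, uniformly over the model.

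In the same setting, the main theorem gives the least asymptotic mean squared error among estimators with bias at most $\exp(-e^{\kappa n})$, for all but finitely many $\kappa>0$. It equals the variance obtained by fusing with a certain subset of the neighbors. The subset is determined by the tilts and by the conditional entropies of the sample labels.

## 1 Introduction

A county that monitors residential radon wants to know what fraction of its homes exceed a given concentration. Its own records supply the empirical estimate. The records of adjacent counties supply more information, provided their distributions are linked to that of the reference county. Zhang, Pyne and Kedem [19] link them by a density ratio model (DRM) with *variable tilts*, in which each neighbor has its own subset of the functions $x,\log x,\log^2x$. Their fused estimator $\tilde G$ has smaller integrated errors than the empirical distribution function $\hat G$ in a simulation, and gives shorter confidence intervals for Beaver County, Pennsylvania.

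The theory behind such comparisons is pointwise and asymptotic. Limit distributions are derived in [4], [7], [15], [19], and the size of the gain is studied further in [11], [18]. But $\hat G$ is exactly unbiased and has a known risk at every sample size. It is natural to ask how much of this must be given up in order to fuse.

Under the regularity conditions of Section 2.1, we prove three results.

1. **Something must be given up.** No unbiased estimator improves on $\hat G$ anywhere in the model. No estimator, biased or not, dominates it in mean squared error (Theorem 1).
2. **Very little need be given up.** One estimator has mean squared error at most that of $\hat G$ plus a superpolynomially small term, uniformly over the model (Theorem 2). For fixed sample proportions it has the asymptotic variance of $\tilde G$ (Theorem 3(c)).
3. **The necessary bias has a sharp doubly exponential order.** For fixed sample proportions, we find the optimal asymptotic mean squared error under the bias bound $\exp(-e^{\kappa n})$, except at finitely many critical values of $\kappa$ (Theorem 3). As $\kappa$ grows, neighbors become useless in an order that we identify.

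Portnoy [14], Pfanzagl [13] and Mattner [12] showed that optimal unbiased estimators can be asymptotically inefficient, and Theorem 1(a) is an instance of their phenomenon. It uses the fact, familiar in logistic regression [1], that a sum of continuous covariates determines its summands. Perturbed or quantized sufficient statistics are used for testing in [1] and for compression in [8]. These works do not determine how much bias restores efficiency, which is our main question.

The proof of Theorem 3 borrows from distributed source coding [9], [16] and from the Fourier analysis of random number partitioning [3]. Our chain of partitions is an analogue of the chain of subspaces in [10]. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Density Ratio Model

We observe independent random samples of real numbers from $G_0=G,G_1,\dots,G_m$, with sizes $n_k\ge1$ and total size $n$. Let $h=(h^{(1)},\dots,h^{(d)})^T$ be a known Borel function. Neighbor $k$ uses the subvector $h_k$ indexed by a given nonempty set $I_k\subset\{1,\dots,d\}$:

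$$
dG_k(x)=\exp\{\alpha_k+\beta_k^Th_k(x)\}\,dG(x),\qquad k=1,\dots,m. \tag{1}
$$

Put $I_0=\emptyset$, $r=\sum_k|I_k|$ and $\beta=(\beta_1,\dots,\beta_m)\in\mathbb R^r$. A neighbor with an empty tilt has distribution $G$, and is regarded as part of the reference sample.

A *member* of the model is a pair $(G,\beta)$ for which the normalizing constants $\alpha_k$ are finite. A member is *regular* if:

- **(R1)** $\int|h|^2dG_k<\infty$ for all $k$.
- **(R2)** There are a probability measure $\nu$ and constants $C,\gamma>0$ such that $G_k\le C\nu$ for all $k$ and $|\int e^{iv^Th}d\nu|\le C(1+|v|)^{-\gamma}$ for all $v\in\mathbb R^d$.

The measure and the constants may depend on the member. For $h=(x,\log x,\log^2x)^T$, it suffices that each $G_k$ have a density on $(0,\infty)$ bounded by $C\min(x^{c-1},x^{-3-c})$ for some $c>0$ (Section A.1). This covers gamma and lognormal densities.

Fix a threshold $T$, and let $f(x)=I[x>T]$. The parameter is $p=1-G(T)$, and its empirical estimator is $\hat p=1-\hat G(T)$. We write $\check p$ for an arbitrary estimator based on all the samples.

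### 2.2 Exact Properties of the Empirical Estimator

**Theorem 1.** *The following hold for all sample sizes.*

*(a) Suppose $\check p$ is unbiased at every regular member with $\beta$ in a given open set. Then at each such member $\operatorname{Var}\check p\ge p(1-p)/n_0$, with equality only if $\check p=\hat p$ almost surely.*

*(b) Suppose $E(\check p-p)^2\le p(1-p)/n_0$ at every regular member. Then $\check p=\hat p$ almost surely at every regular member.*

Thus an estimator that gains from the neighbors at one regular member must lose to $\hat p$ at another.

### 2.3 Estimation by Relabeling

List the fused sample in random order as $t=(t_1,\dots,t_n)$, and let $L_i$ be the index of the sample that contains $t_i$. Let $\mathcal L$ be the set of vectors $l\in\{0,\dots,m\}^n$ in which each $k$ occurs $n_k$ times. For $l\in\mathcal L$ put

$$
S(l)=\Big(\sum_{i:\,l_i=k}h_k(t_i)\Big)_{k=1}^m\in\mathbb R^r,\qquad \hat p(l)=\frac1{n_0}\sum_{i:\,l_i=0}f(t_i).
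$$

Write $\boldsymbol L=(L_1,\dots,L_n)$ and $S=S(\boldsymbol L)$. By (1),

$$
P(\boldsymbol L=l\mid t)\propto\exp\{\beta^TS(l)\},\qquad l\in\mathcal L. \tag{2}
$$

Given a mesh $0<\varepsilon\le1$ and an integer $D\ge0$, define an estimator $p^*$ as follows.

1. Partition $\mathbb R^r$ into a grid of cubes of side $\varepsilon$. Call a cube *interior* if the convex hull of $\{S(l):l\in\mathcal L\}$ contains every point within distance 1 of it in the maximum norm.
2. If the cube containing $S$ is not interior, set $p^*=\hat p$.
3. Otherwise, take all $l$ for which $S(l)$ lies in that cube. Regress $\hat p(l)$ on the polynomials of degree at most $D$ in $S(l)$ by ordinary least squares. Let $p^*$ be the fitted value at $\boldsymbol L$.

The procedure does not estimate $\beta$. Applying it at every $T$ gives a function $G^*(T)=1-p^*$. For $D=0$ this is an average of empirical distribution functions, and hence a distribution function.

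**Theorem 2.** *Let $\omega=\varepsilon|\beta|_1$ and $v_0=p(1-p)/n_0$. For all sample sizes and every member, regular or not,*

$$
E(p^*-p)^2\le\min\big\{e^{\omega}v_0,\ v_0+(m+1)^ne^{-|\beta|_1}\big\}, \tag{3}
$$

$$
|Ep^*-p|\le\min\Big\{\frac{e^{\omega/2}\omega^{D+1}}{(D+1)!}\sqrt{v_0},\ (m+1)^ne^{-|\beta|_1}\Big\}. \tag{4}
$$

*If $D=0$, then also $E\Phi(G^*)\le e^\omega E\Phi(\hat G)$ for every nonnegative measurable convex loss $\Phi$.*

The last assertion includes the integrated absolute and squared errors used in [19].

From now on we take $\varepsilon=e^{-2\sqrt n}$. Separating the cases $|\beta|_1\le e^{\sqrt n}$ and $|\beta|_1>e^{\sqrt n}$ in (3) gives, for every member and every $T$,

$$
E(p^*-p)^2\le(1+2e^{-\sqrt n})\frac{p(1-p)}{n_0}+(m+1)^n\exp(-e^{\sqrt n}). \tag{5}
$$

### 2.4 Asymptotic Result

Let $n\to\infty$ with $m$, the tilts and the proportions $\lambda_k=n_k/n$ fixed. Fix a regular member. Let $(L,X)$ be a pair with $P(L=k)=\lambda_k$ and $X\sim G_k$ given $L=k$. Put $\pi_k(x)=P(L=k\mid X=x)$, which is positive by (1).

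For a set $B\subset\{0,\dots,m\}$ containing 0, let $\mathcal T_B$ be the closed space of square integrable functions of the form

$$
I[L\in B]\,a(X)+\sum_{k\in B\setminus\{0\}}I[L=k]\{c_k+b_k^Th_k(X)\}. \tag{6}
$$

Let $\ell_B$ be the orthogonal projection on $\mathcal T_B$ of $\zeta=I[L=0]\{f(X)-p\}/\lambda_0$, and put $\sigma_B^2=E\ell_B^2$. This is the asymptotic variance for fusion of the samples in $B$. In particular, $\sigma^2_{\{0\}}=p(1-p)/\lambda_0$. For the full set we write $\sigma^2$, which is the asymptotic variance of $\tilde G(T)$ given in [19] (Section A.1).

For a partition $\mathcal P$ of $\{0,\dots,m\}$, let $\mathcal P(k)$ be the block containing $k$. For a block $A$ put $I_A=\bigcap_{k\in A}I_k$. Define

$$
H(\mathcal P)=-E\log\sum_{k\in\mathcal P(L)}\pi_k(X),\qquad r(\mathcal P)=\sum_{A\in\mathcal P}|I_A|,\qquad F_\kappa(\mathcal P)=H(\mathcal P)-\kappa\, r(\mathcal P).
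$$

Here $H(\mathcal P)$ is the conditional entropy of the block label given the observation. The number $r(\mathcal P)$ counts the tilt functions shared within the blocks.

**Lemma 1.** *(a) $F_\kappa$ has a unique minimizer for all but at most $m$ values of $\kappa>0$. The minimizer becomes finer as $\kappa$ grows. It has one block for small $\kappa$ and consists of singletons for large $\kappa$.*

*(b) $\sigma_B^2$ is nonincreasing in $B$. It is strictly decreasing if $h$ is continuous at $T$ and $G$ has a positive density near $T$.*

When the minimizer is unique, let $B(\kappa)$ be its block containing 0.

**Theorem 3.** *Fix a regular member and the sample proportions. Let $\kappa>0$ be such that $F_\kappa$ has a unique minimizer.*

*(a) Suppose that, for all large $n$, the absolute bias of $\check p_n$ is at most $\exp(-e^{\kappa n})$ at every regular member whose coefficient vector lies in a fixed neighborhood of $\beta$. Then*

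$$
\liminf_{n\to\infty}\,nE(\check p_n-p)^2\ge\sigma^2_{B(\kappa)}.
$$

*(b) With $D=\lceil e^{\kappa n}\rceil$, the estimator $p^*$ satisfies this bias bound over the entire model for all large $n$, and*

$$
nE(p^*-p)^2\to\sigma^2_{B(\kappa)}.
$$

*(c) With $D=0$, we have $nE(p^*-p)^2\to\sigma^2$ and $\sqrt n(p^*-p)\stackrel d\to N(0,\sigma^2)$.*

The estimator in (b) attains the bound without knowing $B(\kappa)$. Combining the theorem with Lemma 1 gives the threshold for full efficiency.

**Corollary.** *In the setting of Theorem 3, suppose that $h$ is continuous at $T$ and that $G$ has a positive density near $T$. Put*

$$
\kappa_*=\min_{\mathcal P:\,r(\mathcal P)>0}\frac{H(\mathcal P)}{r(\mathcal P)}.
$$

*Estimators with bias at most $\exp(-e^{\kappa n})$ over the model and with $nE(\check p_n-p)^2\to\sigma^2$ exist if $\kappa<\kappa_*$, and do not exist if $\kappa>\kappa_*$.*

The idea of the proof is as follows. By (2), the conditional bias is proportional to a Laplace transform in $\beta$. If that transform is of size $\exp(-e^{\kappa n})$, then the Fourier transform is negligible up to frequencies of about $e^{\kappa n}$. Hence $\check p$ and $\hat p$ have nearly the same conditional mean given $t$ and the value of $S$ to accuracy $e^{-\kappa n}$. This information reveals the block of each observation in the minimizing partition, so samples in different blocks cannot help each other.

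## 3 Examples

**One neighbor.** There is one critical value, $\kappa_*=H(L\mid X)/r$. Below it the whole gain is available, and above it none is. For two samples of equal size with true coefficient $\beta=0$, the critical bias is $\exp(-2^{n/r+o(n)})$.

**Two neighbors with variable tilts.** Take the refined tilts of the simulation in [19], namely $h_1=\log x$ and $h_2=(x,\log^2x)^T$, with equal sample sizes. To obtain closed forms, evaluate the bound at a regular member with $\beta=0$.

| Partition | $H$ | $r$ | Unique minimizer for |
|---|---|---|---|
| $\{0,1,2\}$ | $0$ | 0 | $\kappa<\kappa_1$ |
| $\{0,1\},\{2\}$ | $\log3-\frac23\log2$ | 2 | $\kappa_1<\kappa<\kappa_2$ |
| $\{0,2\},\{1\}$ | $\log3-\frac23\log2$ | 1 | no $\kappa$ |
| $\{0\},\{1,2\}$ | $\log3-\frac23\log2$ | 0 | no $\kappa$ |
| $\{0\},\{1\},\{2\}$ | $\log3$ | 3 | $\kappa>\kappa_2$ |

Here $\kappa_1=\frac12\log3-\frac13\log2\approx0.318$ and $\kappa_2=\frac23\log2\approx0.462$. The neighbor with the larger tilt is lost first. If both neighbors have the full tilt $(x,\log x,\log^2x)^T$, they are lost together at $\kappa=\frac16\log3\approx0.183$.

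## 4 Summary

For regular members of the DRM, the gain from fusion is incompatible with exact unbiasedness and with exact domination of the empirical estimator. It is compatible with domination up to the error in (5), and with a doubly exponentially small bias. Theorem 3 identifies the exponents at which the gain is lost and the neighbors that remain useful between them.

The results assume that the tilts are correct and chosen in advance. They do not cover the critical values of $\kappa$. The estimator $p^*$ is defined through all relabelings of the data, and we make no claim about its efficient computation.

## Appendix: Finite Sample and Asymptotic Results

The positive constants $c,C$ may change from line to line and do not depend on $n$. We write $[y]_M$ for $y$ truncated to $[-M,M]$.

### A.1 Preliminaries

**Consequences of (R2).** For every finite measure $\mu\ll\nu$,

$$
\int e^{iv^Th}d\mu\to0\qquad\text{as }|v|\to\infty. \tag{7}
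$$

To see this, approximate the density of $\mu\circ h^{-1}$ by trigonometric polynomials in $L^1(\nu\circ h^{-1})$.

Esseen's inequality bounds the mass of an interval of length $s$ by $Cs$ times the integral over $[-1/s,1/s]$ of the modulus of the characteristic function. Hence, for each $v\ne0$,

$$
\sup_y\nu(|v^Th-y|\le s)\le C_v\,s^{\min(\gamma,1/2)}. \tag{8}
$$

In particular, $v^Th$ has no atoms under any $G_k$.

**The radon tilt.** Under the density bound of Section 2.1, (R1) is immediate. For (R2), let $\nu$ be the law under which $y=\log x$ has density $\frac c2e^{-c|y|}$. The phase is $\theta(y)=v_1e^y+v_2y+v_3y^2$. For large $|v|$, one of the following holds throughout $|y|\le\frac16\log|v|$.

- If $|v_1|\ge|v|^{1/3}$, then $|\theta'''|\ge|v|^{1/6}$.
- If $|v_1|<|v|^{1/3}$ and $|v_3|\ge|v|^{2/3}$, then $|\theta''|\ge|v|^{2/3}$.
- Otherwise $|\theta'|\ge|v|/2$, and $\theta'$ has at most two monotone pieces.

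Van der Corput's lemma [17, Ch. VIII] states that an oscillatory integral with amplitude of bounded variation is $O(a^{-1/j})$ if $|\theta^{(j)}|\ge a$, with $\theta'$ monotone when $j=1$. So this range contributes $O(|v|^{-1/18})$. Its complement has mass $|v|^{-c/6}$.

**The variance $\sigma^2$.** The full space $\mathcal T$ is the orthogonal sum of $L^2(X)$ and the span of the coordinates of

$$
s_k=\{I[L=k]-\pi_k(X)\}(1,h_k(X)^T)^T,\qquad k=1,\dots,m.
$$

Since $\zeta+I[L=0,X\le T]/\lambda_0\in\mathcal T$, these two summands have opposite residuals. Computing the residual of the second gives

$$
\sigma^2=\frac1{\lambda_0}\Big\{p(1-p)-\int_{x\le T}(1-\pi_0)\,dG\Big\}+v^T\operatorname{Cov}(s)^{-1}v,\qquad v_k=\int_{x\le T}\pi_k\,(1,h_k^T)^TdG.
$$

This is the final formula in the Appendix of [19].

**Proof of Lemma 1.** (a) Let $\mathcal V(\mathcal P)$ be the space of $(u_0,\dots,u_m)$ such that $u_k\in\mathbb R^d$ is supported on $I_k$ and $k\mapsto u_k$ is constant on blocks. Its dimension is $r(\mathcal P)$. Write $\wedge$ for the finest common coarsening and $\vee$ for the coarsest common refinement. Then

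$$
\mathcal V(\mathcal P)\cap\mathcal V(\mathcal Q)=\mathcal V(\mathcal P\wedge\mathcal Q),\qquad \mathcal V(\mathcal P)+\mathcal V(\mathcal Q)\subset\mathcal V(\mathcal P\vee\mathcal Q).
$$

Together with subadditivity of conditional entropy, this gives

$$
F_\kappa(\mathcal P\wedge\mathcal Q)+F_\kappa(\mathcal P\vee\mathcal Q)\le F_\kappa(\mathcal P)+F_\kappa(\mathcal Q).
$$

Thus the minimizers are closed under $\wedge$ and $\vee$. If there are several, two of them have different numbers of blocks.

Let $\mathcal P$ minimize $F_\kappa$ and let $\mathcal Q$ minimize $F_{\kappa'}$, where $\kappa'>\kappa$. Then

$$
F_\kappa(\mathcal P\wedge\mathcal Q)+F_{\kappa'}(\mathcal P\vee\mathcal Q)\le F_\kappa(\mathcal P)+F_{\kappa'}(\mathcal Q)-(\kappa'-\kappa)\{r(\mathcal P\vee\mathcal Q)-r(\mathcal Q)\}.
$$

Minimality forces $\mathcal P\vee\mathcal Q$ and $\mathcal Q$ to have the same $r$ and the same $H$. Since all $\pi_k$ are positive, a proper refinement increases $H$. So $\mathcal Q$ refines $\mathcal P$. The number of blocks can increase at most $m$ times, which bounds the number of exceptional values.

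Finally, only the one-block partition has $H=0$. Since $I_1,\dots,I_m$ are nonempty, only the partition into singletons has $r(\mathcal P)=r$.

(b) Put $\xi_B=\zeta-\ell_B$. It vanishes for $L\notin B$, so it is orthogonal to $\mathcal T_{B'}$ whenever $B\subset B'$. Hence $\ell_{B'}$ is the projection of $\ell_B$, and $\sigma_{B'}^2\le\sigma_B^2$.

Suppose equality holds with $B\ne B'$. Then $\ell_B\in\mathcal T_{B'}$, and $\ell_B(k,\cdot)=0$ for some $k\in B'$. By (6), every $\ell_B(j,\cdot)$ is affine in $h$. The identity $E(\xi_B\mid X)=0$ reads

$$
\pi_0(f-p)/\lambda_0=\sum_j\pi_j\,\ell_B(j,\cdot)\qquad G\text{-a.e.}
$$

Under the additional assumptions this is impossible, since $f$ jumps at $T$ and the other functions are continuous there. ∎

### A.2 Unbiasedness and Admissibility

**Lemma 2.** *Fix a regular member $(G,\beta)$ and $z\in\mathbb R^r$. Let $A_1,\dots,A_n$ be Borel sets on which $|h|\le M$, any two of them equal or disjoint. Let $\mathcal E$ be the event that the observations fall, in some order, in $A_1,\dots,A_n$. If the absolute bias of $\check p$ is at most $b$ at every regular member with coefficient $\beta+z$, then*

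$$
\big|E\{(\check p-\hat p)I_{\mathcal E}\,e^{z^TS}\}\big|\le b\,\big(Cne^{M|\beta+z|}\big)^n,
$$

*where $C$ depends only on the $\alpha_k$.*

*Proof.* Let $\mu_i$ be the restriction of $G$ to $A_i$, and put $\mu_J=\sum_{i\in J}\mu_i$. Inclusion and exclusion give the polarization identity

$$
\sum_{\tau}\mu_{\tau(1)}\otimes\dots\otimes\mu_{\tau(n)}=\sum_{J\subset\{1,\dots,n\}}(-1)^{n-|J|}\mu_J^{\otimes n},
$$

where $\tau$ runs over permutations. The left side is a positive integer multiple of $I_{\mathcal E}G^{\otimes n}$.

If $\mu_J\ne0$, its normalization and $\beta+z$ form a regular member. The integral of $(\check p-\hat p)e^{(\beta+z)^TS}$ against $\mu_J^{\otimes n}$ is the bias at that member times $n$ normalizing factors, each at most $ne^{M|\beta+z|}$. Sum over $J$ and multiply by $\exp(\sum_kn_k\alpha_k)$. ∎

Choose nested finite partitions $\mathcal B_j$ of the sample space that generate its Borel sets and have these properties:

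- $f$ is constant on each cell;
- $\{|h|\le M\}$ is a union of cells for each integer $M\le j$;
- the oscillation of $h$ on the cell containing any given point tends to zero.

**Proof of Theorem 1(a).** Apply Lemma 2 with $b=0$ to cells of $\mathcal B_j$ inside $\{|h|\le M\}$. The signed measure $E\{(\check p-\hat p)I_{\mathcal E}I[S\in\cdot\,]\}$ has compact support, and its Laplace transform vanishes near 0. So it is zero. Letting $j\to\infty$ and then $M\to\infty$, we find that $\check p-\hat p$ has conditional mean zero given $S$ and the order statistics of the fused sample.

If $l\ne l'$, some coordinate of $S(l)-S(l')$ equals $\pm h^{(a)}(t_i)$ plus a function of the other observations. By (8), the vectors $S(l)$ are almost surely distinct. Thus $S$ and the fused order statistics determine the labels, and hence $\hat p$. So $\hat p$ is a conditional expectation of $\check p$, and

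$$
E(\check p-p)^2=E(\hat p-p)^2+E(\check p-\hat p)^2.\qquad∎
$$

**Proof of Theorem 1(b).** Fix a regular member $(G,\beta)$. Since $(G,0)$ is regular, $\check p\in L^2(G^{\otimes n})$. Almost every $x=(x_1,\dots,x_n)$ has the following properties, by martingale convergence and (8).

- The cells $A_{ij}\in\mathcal B_j$ containing the $x_i$ have positive mass.
- The $G^{\otimes n}$-average of $\check p$ over $\prod_iA_{ij}$ tends to $\check p(x)$.
- For each $a$, the numbers $h^{(a)}(x_1),\dots,h^{(a)}(x_n)$ are linearly independent over $\mathbb Q$.

Fix such an $x$. We show that $\check p(x)=\hat p(x)$.

*Reduction to a discrete model.* For $y\in\{1,\dots,n\}^n$, let $\check p_j(y)$ be the average of $\check p$ over $\prod_iA_{y_ij}$. For a positive probability vector $w$, the distribution $\sum_iw_iG(\cdot\mid A_{ij})$ forms a regular member with every $\beta'\in\mathbb R^r$ once $j$ is large. Its threshold probability is $p_w=\sum_iw_if(x_i)$.

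Let $E_{w,\beta'}$ refer to the discrete DRM with reference masses $w_i$ at $x_i$. The oscillation of $h$ on the cells tends to zero, so the hypothesis and Jensen's inequality give

$$
\limsup_jE_{w,\beta'}(\check p_j-p_w)^2\le p_w(1-p_w)/n_0.
$$

The finitely many sequences $\check p_j(y)$ are therefore bounded. Let $\check p_\infty$ be a subsequential limit, and put $\Delta=\check p_\infty-\hat p$. Split $y=(y',y'')$ into the reference sample and the rest, and write $w^y=\prod_iw_{y_i}$. For all $w$ and $\beta'$,

$$
\sum_{y''}w^{y''}e^{\beta'^TS(y'')}R(y'',w)\le0,\qquad R(y'',w)=\sum_{y'}w^{y'}\{\Delta^2+2\Delta(\hat p-p_w)\}. \tag{9}
$$

*Isolating one configuration of the neighbors.* Group the $y''$ into classes according to the number of times each $x_i$ occurs in each neighboring sample. By rational independence, different classes have different values of $S$. Choose $\theta$ so that the values $\theta^TS$ also differ.

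Suppose $\Delta\not\equiv0$. Among the classes on which $\Delta\not\equiv0$, let $\mathcal C$ maximize $\theta^TS$. Put $\beta'=s\theta$ in (9) and let $s\to\infty$. This gives

$$
\sum_{y''\in\mathcal C}R(y'',w)\le0
$$

for all positive $w$, and by continuity on the closed simplex.

*A stepwise Bayes argument, as in [5].* Let $J$ be a minimal set such that $\Delta(y',y'')\ne0$ for some $y''\in\mathcal C$ and some $y'$ with range $J$. On the face of the simplex indexed by $J$, only the $y'$ with range exactly $J$ contribute. Integrate over this face against $\prod_{i\in J}w_i^{-1}dw$, or evaluate at the vertex if $|J|=1$. The terms containing $\hat p-p_w$ vanish, by the formula for the mean of a Dirichlet distribution. The remaining sum is positive, a contradiction.

Hence $\Delta\equiv0$. Taking $y=(1,\dots,n)$ gives $\check p(x)=\hat p(x)$. ∎

### A.3 Risk and Bias of $p^*$

**Proof of Theorem 2.** Condition on $t$ and on the cube containing $S$. By (2), the labelings in that cube have probabilities $q(l)\propto e^{z(l)}$, where $z(l)\in[0,\omega]$ is affine in $S(l)$.

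Let $R(l)=\hat p(l)-p^*(l)$. Whether or not the cube is interior, $R$ is orthogonal under counting measure to $p^*$ and to the polynomials of degree at most $D$. Hence $\sum(p^*-p)^2+\sum R^2=\sum(\hat p-p)^2$. Since $\max q\le e^\omega\min q$,

$$
\sum q\,(p^*-p)^2+\sum qR^2\le e^\omega\sum q\,(\hat p-p)^2.
$$

This gives the first bound in (3).

In $\sum qR$ we may subtract from $e^z$ its Taylor polynomial of degree $D$. The remainder lies between 0 and $e^z\omega^{D+1}/(D+1)!$. Therefore

$$
\Big|\sum qR\Big|\le\frac{\omega^{D+1}}{(D+1)!}\sum q|R|,
$$

and the Cauchy–Schwarz inequality gives the first bound in (4).

If $D=0$ and the cube is interior, convexity bounds $\Phi(G^*)$ by the unweighted average of $\Phi(\hat G)$ over the cube. That average is at most $e^\omega\sum q\,\Phi(\hat G)$. On the other cubes $G^*=\hat G$.

Finally, if $S(l)$ lies in an interior cube, some $l'$ satisfies $\beta^TS(l')\ge\beta^TS(l)+|\beta|_1$. Hence $P(\boldsymbol L=l\mid t)\le e^{-|\beta|_1}$. Summed over all such $l$, both $(p^*-p)^2$ and $|R|$ total at most $|\mathcal L|\le(m+1)^n$, by the sum of squares identity above. This gives the second bounds in (3) and (4). ∎

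### A.4 Asymptotic Behavior of $p^*$

Let $U$ be independent of the data, with a density on $\mathbb R^r$ whose characteristic function $\varphi$ vanishes outside $[-1,1]^r$. A product of Fejér densities will do.

**Lemma 3.** *Fix a regular member, and let $\kappa>0$ satisfy $H(\mathcal P)>\kappa r(\mathcal P)$ for every partition with at least two blocks. Put $\delta=e^{-\kappa n}$ and $S'=S+\delta U$. Let $\xi(L,X)$ be square integrable and orthogonal to the full space $\mathcal T$, and put $W=n^{-1/2}\sum_i\xi(L_i,t_i)$. Then:*

*(i) $E\{WF(t,S')\}\to0$, uniformly over measurable $F$ with $|F|\le1$.*

*(ii) If $a_n\to0$, then $P\{S'\in O(t)\}\to0$, uniformly over jointly measurable sets $O(t)$ that occupy at most a fraction $a_n$ of each grid cube.*

*Proof.* Let $P^\circ$ be the law under which the $(L_i,t_i)$ are independent copies of $(L,X)$. The true law is $P^\circ$ conditioned on $\boldsymbol L\in\mathcal L$. By Stirling's formula, this event has probability at least $cn^{-m/2}$.

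For $V=1$ or $V=W$, put

$$
\mu(u)=E^\circ\{V\,I[\boldsymbol L\in\mathcal L]\,e^{iu^TS}\mid t\},
$$

and let $g$ be the function with Fourier transform $\mu(u)\varphi(\delta u)$. Then

$$
E\{VF(t,S')\}=\frac{E^\circ\int F(t,s)g(s)\,ds}{P^\circ(\boldsymbol L\in\mathcal L)}. \tag{10}
$$

We shall write $g=g_1+g_2+g_3$, where

$$
E^\circ\|g_1\|_\infty=O(n^{-(m+r)/2}),\qquad E^\circ\|g_2\|_2^2+E^\circ\|g_3\|_1\le Ce^{-cn}, \tag{11}
$$

and where $O$ can be replaced by $o$ if $V=W$.

This suffices. Let $\Omega$ be the cube of side $A\sqrt n$ centered at $ES$. For fixed $A$, (10) and (11) give both assertions restricted to $\{S'\in\Omega\}$. By (R1), $\limsup P(S'\notin\Omega)\le C/A^2$. Since $EW^2=E\xi^2$, we may let $A\to\infty$.

*Step 1: the decomposition.* Choose $\eta>0$ with $H(\mathcal P)>\kappa r(\mathcal P)+2\eta$ for all partitions with at least two blocks. For an integer $N$, define

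$$
Y(x)=(\lceil N\pi_k(x)\rceil)_{k=0}^m,\qquad q_{\mathcal P}(k,y)=\frac1N\Big(1+\sum_{j\in\mathcal P(k)}y_j\Big). \tag{12}
$$

The variable $Y=Y(X)$ takes finitely many values, and we discard those of probability zero. Write $Y_i=Y(t_i)$.

By Fatou's lemma we can fix $N$ so that $-E\log q_{\mathcal P}(L,Y)>H(\mathcal P)-\eta$ for all $\mathcal P$. By Hoeffding's inequality, the event

$$
\mathcal G=\Big\{\prod_iq_{\mathcal P}(L_i,Y_i)\le e^{-n\{H(\mathcal P)-\eta\}}\ \text{for all }\mathcal P\Big\}
$$

satisfies $P^\circ(\mathcal G^c)\le Ce^{-cn}$.

By (7), we can fix $K$ so that, for $|v|_\infty>K$ and all $j,k,y$,

$$
\big|E\{\pi_j\pi_ke^{iv^Th}\mid Y=y\}\big|\le\frac{P(L=k\mid Y=y)}{(m+1)N}. \tag{13}
$$

Let $\tau:\mathbb R^r\to[0,1]$ be smooth, even, compactly supported and equal to 1 on $|u|_\infty\le mK$. Define $\mu_{\mathcal G}$ by inserting $I_{\mathcal G}$ in the definition of $\mu$. Let $g_1,g_2,g_3$ have Fourier transforms $\varphi(\delta u)$ times

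$$
\tau\mu,\qquad(1-\tau)\mu_{\mathcal G},\qquad(1-\tau)(\mu-\mu_{\mathcal G}),
$$

respectively. The inverse transform of $\tau$ is integrable. Hence $E^\circ\|g_3\|_1\le CE^\circ(|V|I_{\mathcal G^c})\le Ce^{-cn}$.

*Step 2: high frequencies.* Regard each component $u_k$ of $u$ as a vector in $\mathbb R^d$ supported on $I_k$, and put $u_0=0$. Join $j$ and $k$ if $|u_j-u_k|_\infty\le K$, and let $\mathcal P_u$ be the partition into connected components. It has at least two blocks wherever $\tau(u)\ne1$.

Within a block $A$, the vectors $u_k$ differ by at most $mK$. Each coordinate outside $I_A$ vanishes for some $k\in A$, so it is bounded by $mK$ throughout the block. Consequently,

$$
\operatorname{vol}\{u:|u|_\infty\le1/\delta,\ \mathcal P_u=\mathcal P\}\le C\delta^{-r(\mathcal P)}. \tag{14}
$$

For $\mathcal P=\mathcal P_u$, use (12) for the indices $j\in\mathcal P(k)$ and (13) for the others. This gives

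$$
\sum_j\big|E\{\pi_k\pi_je^{i(u_k-u_j)^Th}\mid Y=y\}\big|\le P(L=k\mid Y=y)\,q_{\mathcal P}(k,y).
$$

Let $V=1$. Expand $|\mu_{\mathcal G}(u)|^2$ as a sum over pairs of labelings $l,l'$, and condition on $Y_1,\dots,Y_n$. The event $\mathcal G$ then restricts only the labelings, so each term factorizes over $i$. Take absolute values and drop all restrictions on $l'$. The last display yields

$$
E^\circ\{|\mu_{\mathcal G}(u)|^2\mid Y_1,\dots,Y_n\}\le\sum_{l\in\mathcal G}\prod_iP(L=l_i\mid Y=Y_i)\,q_{\mathcal P}(l_i,Y_i)\le e^{-n\{H(\mathcal P)-\eta\}}.
$$

For $V=\xi(L_i,t_i)$, only the $i$th factor changes. Its bound is multiplied by at most a constant, because $E\xi^2<\infty$ and there are finitely many pairs $(k,y)$, each of positive probability. By Minkowski's inequality, the bound for $V=W$ is at most $Cn$ times that for $V=1$.

Plancherel's identity and (14) now give $E^\circ\|g_2\|_2^2\le Cne^{-\eta n}$.

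*Step 3: low frequencies.* Write $I[\boldsymbol L\in\mathcal L]$ as a Fourier integral over $a\in[-\pi,\pi]^m$, and put $a_0=0$. For $z=(a,u)$ define

$$
\theta_z=a_L+u_L^Th(X),\qquad\psi_z=E(e^{i\theta_z}\mid X),\qquad\chi_z=E(\xi e^{i\theta_z}\mid X),\qquad\rho(z)=E|\psi_z|^2.
$$

Then

$$
\|g_1\|_\infty\le C\int|Q_V(z)|\,dz,\qquad Q_V(z)=E^\circ\Big\{V\exp\Big(i\sum_j\theta_z(L_j,t_j)\Big)\Bigm|t\Big\},
$$

where the integral is over the compact set $[-\pi,\pi]^m\times\operatorname{supp}\tau$. On this set,

$$
1-\rho(z)\ge\sum_{k=1}^mE\big[\pi_0\pi_k\{1-\cos(a_k+u_k^Th)\}\big]\ge c|z|^2.
$$

Indeed, by (8) and (R1) the sum is continuous, is positive for $z\ne0$, and has a positive definite Hessian at 0.

Independence gives $E^\circ|Q_1|^2=\rho^n$, which proves (11) for $V=1$. It also gives

$$
E^\circ|Q_W|^2=\rho^{n-1}E|\chi_z|^2+(n-1)\rho^{n-2}\,|E\chi_z\overline{\psi_z}|^2.
$$

The quantity $E|\chi_z|^2$ is bounded, and tends to zero as $z\to0$ because $E(\xi\mid X)=0$. By (R1), the function $E\chi_z\overline{\psi_z}$ is Lipschitz and differentiable. It vanishes at 0. Its gradient there has components $iE(\xi s_k)=0$, with $s_k$ as in Section A.1.

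Rescaling $z$ by $\sqrt n$ and applying dominated convergence gives $E^\circ\int|Q_W|\,dz=o(n^{-(m+r)/2})$. ∎

**Proof of the upper bounds in Theorem 3.**

*Bias.* Let $D=\lceil e^{\kappa n}\rceil$. If $|\beta|_1\ge2D$, then (4) bounds the bias by $(m+1)^ne^{-2D}$. Otherwise it bounds the bias by $e^{\varepsilon D}(2e\varepsilon)^{D+1}$. Both are at most $e^{-D}$ once $n$ exceeds a number depending only on $m$ and $\kappa$.

*The observed cube is interior with probability tending to one.* For each $k\ge1$, pair $\lfloor\min_jn_j/m\rfloor$ observations of sample $k$ with reference observations, using no observation twice. Exchanging the labels in a pair $(X,X')$ adds $h_k(X)-h_k(X')$ to the $k$th component of $S$ and leaves the others unchanged. Call these increments $y_i\in\mathbb R^r$.

The convex hull of the $S(l)$ contains $S+\sum_i[0,1]y_i$. The support function of $\sum_i[0,1]y_i$ is $\sum_i(v^Ty_i)_+$. Since $G$ and $G_k$ are equivalent, (8) shows that a pair from sample $k$ has $E(v^Ty_i)_+>0$ whenever $v_k\ne0$. By the uniform law of large numbers on the unit sphere, the hull contains a ball of radius $cn$ about $S$ with probability tending to one.

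*Reduction to an orthogonality statement.* For part (b), choose $\kappa'>\kappa$ with the same unique minimizer and put $B=B(\kappa)$. For part (c), choose $0<\kappa'<\kappa_*$ and let $B$ be the full set. In both cases $\delta=e^{-\kappa'n}$ satisfies

$$
(D+1)\,n\delta/\varepsilon\to0. \tag{15}
$$

Write

$$
Z=\sqrt n(p^*-p),\qquad\hat Z=\sqrt n(\hat p-p)=\Lambda+W,
$$

$$
\Lambda=n^{-1/2}\sum_i\ell_B(L_i,t_i),\qquad W=n^{-1/2}\sum_i\xi_B(L_i,t_i).
$$

Both $\ell_B$ and $\xi_B$ have mean zero given $L$. Hence $E\Lambda^2=E\hat Z\Lambda=\sigma_B^2$. By the central limit theorem and the constancy of the second moments, $\Lambda^2$ and $W^2$ are uniformly integrable. By (3), $EZ^2$ is bounded.

Within each cube, $\sum Z(\hat Z-Z)=0$, and the conditional probabilities are within a factor $e^\omega\to1$ of uniform. Therefore

$$
|EZ(\hat Z-Z)|\le(e^\omega-1)\,E|Z(\hat Z-Z)|\to0. \tag{16}
$$

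So $EZ^2=EZ\Lambda+EZW+o(1)$. If $EZW\to0$, it follows that

$$
\limsup EZ^2\le\sigma_B^2. \tag{17}
$$

By uniform integrability, it is enough to prove $E([Z]_MW)\to0$ for each $M$. If $B=\{0\}$, then $W=0$, so assume otherwise.

*Application of Lemma 3.* Put $\lambda_B=\sum_{k\in B}\lambda_k$. Splitting the block $B$ of the minimizer by a partition $\mathcal Q$ raises $r$ by $r(\mathcal Q)$. It raises $H$ by $\lambda_BH_B(\mathcal Q)$, where $H_B$ is computed in the model consisting of the samples in $B$. By unique minimality, $\lambda_BH_B(\mathcal Q)>\kappa'r(\mathcal Q)$ whenever $\mathcal Q$ has at least two blocks. Thus Lemma 3 applies to these $\lambda_Bn$ observations, with our $\delta$.

Condition on the other samples, which are independent of them. For this step, let $t$ and $S$ refer to the samples in $B$. When the observed cube is interior, $Z=\Psi(t,S)$, where $\Psi(t,\cdot)$ is a polynomial of degree at most $D$ on each grid cube. To make $\Psi$ measurable, use the least squares coefficients of minimum norm, and zero on empty cubes. Lemma 3(i) gives

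$$
E\{[\Psi(t,S')]_M\,W\}\to0,
$$

uniformly in the other samples. It remains to show that $[\Psi(t,S')]_M-[\Psi(t,S)]_M\to0$ in probability.

We use [2, Theorem 1.1]. In a ball of radius $a$ in $\mathbb R^j$, the points within distance $s$ of the zero set of a nonzero polynomial of degree at most $D$ occupy a fraction at most

$$
16jD\,(s/a)\,\{1+(4D+1)s/a\}^{j-1}.
$$

Fix an integer $N'$. Let $O(t)$ consist of the points within distance $n\delta$ of either of the following:

- a face of the grid;
- a level set, at a level $jM/N'$ with $|j|\le N'$, of the polynomial belonging to their own cube, if that polynomial is nonconstant.

By the cited bound and (15), $O(t)$ occupies a uniformly vanishing fraction of each cube. By Lemma 3(ii), with probability tending to one, $S'\notin O(t)$ and $|U|\le n$. On that event the segment from $S$ to $S'$ stays in one cube and crosses none of these levels. The two truncated values then differ by at most $M/N'$. Since $N'$ is arbitrary, (17) follows. Together with part (a), proved below, this gives (b).

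*Completion of (c).* When $B$ is the full set, (6) shows that $\Lambda$ is a function of $t$ plus $n^{-1/2}b^TS$ for a fixed $b$. It is therefore within $O(\varepsilon)$ of a function that is constant on each cube. Since $\hat Z-Z$ sums to zero on each cube, the argument for (16) gives $E(\hat Z-Z)\Lambda\to0$. Thus $EZ\Lambda\to\sigma^2$. With (17), this gives $E(Z-\Lambda)^2\to0$, and (c) follows. ∎

### A.5 The Lower Bound

Choose $0<\kappa'<\kappa$ with the same unique minimizer $\mathcal P$. Put $\delta=e^{-\kappa'n}$ and $B=B(\kappa)$. Let $J_i=\mathcal P(L_i)$ be the true block labels. For any sequence $J'$ of block labels, define

$$
\bar S(J')=\Big(\sum_{i:\,J_i'=A}h^{(a)}(t_i)\Big)_{A\in\mathcal P,\ a\in I_A}\in\mathbb R^{r(\mathcal P)}.
$$

Then $\bar S(J)=\Pi S$ for a fixed linear map $\Pi$.

Choose $\eta>0$ such that every proper coarsening $\mathcal Q$ of $\mathcal P$ satisfies

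$$
H(\mathcal P)-H(\mathcal Q)+2\eta<\kappa'\{r(\mathcal P)-r(\mathcal Q)\}. \tag{18}
$$

Define $Y$ as in (12). Call $J'$ *typical* if the empirical distribution of the pairs $(J_i',Y_i)$ is within $\eta'$ of the law of $(\mathcal P(L),Y)$.

As $N\to\infty$, conditional entropies of block labels given $Y$ tend to those given $X$. We can therefore fix $N$ and $\eta'>0$ with the following property. For every typical $J'$ and every coarsening $\mathcal Q$, the empirical conditional entropy of $J'$ given $\mathcal Q(J')$ and $Y$ is at most $H(\mathcal P)-H(\mathcal Q)+\eta$.

There are polynomially many joint types, and a conditional type class with entropy $H$ contains at most $e^{nH}$ sequences [6, Ch. 2]. Hence, given the $Y_i$ and the sequence $\mathcal Q(J')$, the number of typical $J'$ is at most

$$
n^C\exp\big[n\{H(\mathcal P)-H(\mathcal Q)+\eta\}\big]. \tag{19}
$$

**Lemma 4.** *With probability tending to one, $J$ is typical and no other typical $J'$ satisfies $|\bar S(J')-\bar S(J)|_\infty\le n^2\delta$.*

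*Proof.* The first assertion is the law of large numbers. For the second, condition on all the $L_i$ and $Y_i$. The $t_i$ are then independent, with laws bounded by $C\nu$.

Fix an integer $N_0>r/\gamma$. Given $J'\ne J$, join two distinct blocks $A,A'$ if $\{J_i,J_i'\}=\{A,A'\}$ for at least $N_0$ indices $i$. The connected components define a coarsening $\mathcal Q$. The sequences $\mathcal Q(J')$ and $\mathcal Q(J)$ differ in at most $(m+1)^2N_0$ places. So for each $\mathcal Q$ there are polynomially many possible sequences $\mathcal Q(J')$.

*Case $\mathcal Q\ne\mathcal P$.* Select $N_0$ indices for each edge, and condition on all the other observations. At the cost of a constant factor, replace the laws of the selected observations by $\nu$. By (R2), the characteristic function of their contribution to $\bar S(J')-\bar S(J)$, at $u=(u_A)$, has modulus at most

$$
C\prod_{\text{edges }\{A,A'\}}(1+|u_A-u_{A'}|)^{-\gamma N_0}.
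$$

The differences vanish simultaneously on a subspace of dimension $r(\mathcal Q)$. On its orthogonal complement the bound is $O((1+|u|)^{-\gamma N_0})$, which is integrable. So the projection of the contribution on that complement has a bounded density, and

$$
P\{|\bar S(J')-\bar S(J)|_\infty\le n^2\delta\}\le C(n^2\delta)^{r(\mathcal P)-r(\mathcal Q)}.
$$

By (18) and (19), the sum over all such typical $J'$ tends to zero.

*Case $\mathcal Q=\mathcal P$.* There are polynomially many such $J'$. For each, choose $i$ with $J_i\ne J_i'$. At least one of these two blocks has $I_A\ne\emptyset$, since otherwise merging them would contradict (18). So some coordinate of $\bar S(J')-\bar S(J)$ is $\pm h^{(a)}(t_i)$ plus an independent term. By (8), the probability in question is exponentially small. ∎

**Proof of Theorem 3(a).** We may pass to a subsequence along which $nE(\check p_n-p)^2$ converges to its lower limit, and assume that this limit is finite. Then $\Delta=\sqrt n(\check p_n-\hat p)$ is bounded in $L^2$. Define $\Lambda$ as in Section A.4.

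It suffices to prove that $E\Delta\Lambda\to0$. For then $E\{\sqrt n(\check p_n-p)\Lambda\}\to\sigma_B^2=E\Lambda^2$, and the Cauchy–Schwarz inequality gives the result.

In the representation (6) of $\ell_B$, approximate $a$ by a function $a'$ with finitely many values, and center the resulting sum. This approximates $\Lambda$ arbitrarily well in $L^2$, uniformly in $n$, by

$$
\Lambda'=n^{-1/2}\Big\{\sum_{i:\,J_i=B}a'(t_i)+b^TS\Big\}-c_n,
$$

where $b$ and $c_n$ are nonrandom. The squares of $\Lambda'$ are uniformly integrable. So we need only prove that, for fixed $a'$ and $M$,

$$
E\{\Delta\,[\Lambda']_M\}\to0. \tag{20}
$$

*Step 1: recovering $\Lambda'$ from rounded data.* Let $h^\circ$ be $h$ rounded down coordinatewise to multiples of $\delta$. Partition $\{|h|\le n\}$ into bins according to the value of $(Y,a',h^\circ)$. There are $e^{O(n)}$ bins. By (R1), all the observations fall in bins with probability tending to one.

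Let $\mathbf b$ be the multiset of the bins of the $n$ observations. It takes $e^{O(n^2)}$ values. Once its elements are listed in a fixed order, $\mathbf b$ determines which assignments $J'$ of block labels are typical. It also determines the rounded sums $\bar S^\circ(J')$.

Define $F(\mathbf b,s)$ as follows. Choose by a fixed rule a typical $J'$ with

$$
|\bar S^\circ(J')-\Pi s|_\infty\le n^{3/2}\delta,
$$

and evaluate $[\Lambda']_M$ with $(J',s)$ in place of $(J,S)$. Set $F=0$ if there is no such $J'$, if $|s|>2n^2$, or if some observation lies outside the bins.

Take $s=S+\delta U$ with $|U|\le n$. Rounding and smoothing change the sums by $O(n\delta)$. So on the event of Lemma 4, for large $n$, the true $J$ is the only possible choice. Hence $F(\mathbf b,S+\delta U)-[\Lambda']_M\to0$ in probability, and therefore in $L^2$.

The function $s\mapsto EF(\mathbf b,s+\delta U)$, for fixed $\mathbf b$, has Fourier transform bounded by $M(4n^2)^r$ and supported in $|u|\le R$, where $R=\sqrt r/\delta$. Let $I_{\mathbf b}$ be the indicator of a given value of the multiset, and put

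$$
\Gamma_{\mathbf b}(z)=E\{\Delta\,I_{\mathbf b}\,e^{z^TS}\},\qquad z\in\mathbb C^r.
$$

Fourier inversion gives

$$
\big|E\{\Delta F(\mathbf b,S+\delta U)\}\big|\le e^{O(n^2)}\max_{\mathbf b}\,\sup_{|u|\le R}|\Gamma_{\mathbf b}(iu)|. \tag{21}
$$

*Step 2: analytic continuation.* We have $|S|\le n^2$ when $I_{\mathbf b}=1$. Thus $\Gamma_{\mathbf b}$ is entire, and $|\Gamma_{\mathbf b}(z)|\le Ce^{n^2|z|}$. By Lemma 2 and the bias assumption, there is a fixed $s_0>0$ such that, for real $z$ with $|z|\le s_0$,

$$
|\Gamma_{\mathbf b}(z)|\le b_n:=\exp(-e^{\kappa n}+Cn^2).
$$

Fix a real unit vector $\theta$. Let $q$ be the Taylor polynomial of $w\mapsto\Gamma_{\mathbf b}(w\theta)$ of degree $N_1=\lceil10n^2R\rceil$. Cauchy's estimate on the circle $|w|=6R$ gives

$$
|\Gamma_{\mathbf b}(w\theta)-q(w)|\le Ce^{6n^2R}\Big(\frac{|w|}{6R}\Big)^{N_1},\qquad|w|\le R.
$$

Bernstein's inequality for the growth of a polynomial off an interval gives, for complex $w$,

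$$
|q(w)|\le(1+2|w|/s_0)^{N_1}\sup_{[-s_0,s_0]}|q|.
$$

For large $n$ we have $R\ge s_0$. The last three displays then yield

$$
\sup_{|w|\le R}|\Gamma_{\mathbf b}(w\theta)|\le(3R/s_0)^{N_1}b_n+Ce^{6n^2R}\,2^{-N_1}.
$$

Now $N_1\log(3R/s_0)=O(n^3e^{\kappa'n})=o(e^{\kappa n})$, and $10\log2>6$. So the right side is at most $\exp(-e^{\kappa'n})$ for large $n$, uniformly in $\mathbf b$ and $\theta$. Taking $w$ imaginary shows that (21) tends to zero. This proves (20), and with it the theorem. ∎

## References

[1] R. F. Barber and L. Janson, *Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling*, Ann. Statist., 50 (2022). arXiv:2007.09851.

[2] S. Basu and A. Lerario, *Hausdorff approximations and volume of tubes of singular algebraic sets*, Math. Ann., 387 (2023). arXiv:2104.05053.

[3] C. Borgs, J. Chayes, and B. Pittel, *Phase transition and finite-size scaling for the integer partitioning problem*, Random Structures Algorithms, 19 (2001), pp. 247–288.

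[4] J. Chen and Y. Liu, *Quantile and quantile-function estimations under density ratio model*, Ann. Statist., 41 (2013), pp. 1669–1692.

[5] M. P. Cohen and L. Kuo, *The admissibility of the empirical distribution function*, Ann. Statist., 13 (1985), pp. 262–271.

[6] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[7] K. Fokianos, B. Kedem, J. Qin, and D. A. Short, *A semiparametric approach to the one-way layout*, Technometrics, 43 (2001), pp. 56–65.

[8] M. Hayashi and V. Y. F. Tan, *Minimum rates of approximate sufficient statistics*, IEEE Trans. Inform. Theory, 64 (2018). arXiv:1612.02542.

[9] J. Körner and K. Marton, *How to encode the modulo-two sum of binary sources*, IEEE Trans. Inform. Theory, 25 (1979), pp. 219–221.

[10] V. Lalitha, N. Prakash, K. Vinodh, P. V. Kumar, and S. S. Pradhan, *Linear coding schemes for the distributed computation of subspaces*, (2013). arXiv:1302.5021.

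[11] Y. Ma, W. Zhuang, and H. Liu, *Semiparametric efficiency for entropic optimal transport under structured distribution shift*, (2026). arXiv:2611.27261.

[12] L. Mattner, *Complete order statistics in parametric models*, Ann. Statist., 24 (1996), pp. 1265–1282.

[13] J. Pfanzagl, *Sequences of optimal unbiased estimators need not be asymptotically optimal*, Scand. J. Statist., 20 (1993), pp. 73–76.

[14] S. Portnoy, *Asymptotic efficiency of minimum variance unbiased estimators*, Ann. Statist., 5 (1977), pp. 522–529.

[15] J. Qin and B. Zhang, *A goodness-of-fit test for logistic regression models based on case-control data*, Biometrika, 84 (1997), pp. 609–618.

[16] D. Slepian and J. K. Wolf, *Noiseless coding of correlated information sources*, IEEE Trans. Inform. Theory, 19 (1973), pp. 471–480.

[17] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[18] A. G. Zhang and J. Chen, *Optimal estimation under a semiparametric density ratio model*, (2023). arXiv:2309.09103.

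[19] X. Zhang, S. Pyne, and B. Kedem, *Estimation of residential radon concentration in Pennsylvania counties by data fusion*, (2019). arXiv:1912.08149.
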